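\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{\bf A Short Convergence Proof for Muon-type Methods\\ with an Inexact LMO}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{qr} gave a convergence theorem for Gluon with an inexact linear minimization oracle (LMO) of accuracy $\delta<1$, under layer-wise $(L^0,L^1)$-smoothness. We give a short, self-contained proof that uses no descent lemma, no recursion for the momentum error, and no double sum of gradient norms. The momentum is an average of past gradients, and we compare each of them directly with the current gradient. This gives a descent inequality for a single step. We recover the first part of the theorem for every $\delta$, and the second part for $\delta\le1/3$, with a smaller bound in both cases. The second part is false as stated for $\delta\ge8/9$, as a two-dimensional example shows. We prove it for every $\delta<1$ under a step-size condition proportional to $1-\delta$, and the example shows that this factor is necessary. The same one-step lemma gives both of their star-convex theorems.
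\end{abstract}

\section{Introduction}

Our subject is the stochastic problem
\begin{equation}\label{eq:problem}
\min_{X\in\cS}\ \bigl\{f(X):=\E_{\xi\sim\cD}[f_\xi(X)]\bigr\},
\end{equation}
where $\cS=\cS_1\times\dots\times\cS_p$ is a finite-dimensional inner product space with one factor for each layer of a model. The functions $f$ and $f_\xi$ are continuously differentiable, and $f$ is bounded below.

Muon \citep{jordan} solves \eqref{eq:problem} by stepping along an orthogonalized momentum. \citet{pethick} and \citet{kovalev} view this step as the minimization of a linear function over a norm ball, that is, as a call to an LMO. Gluon \citep{gluon} gives each layer its own norm and is analyzed under a layer-wise form of the $(L^0,L^1)$-smoothness of \citet{zhang19}.

Implementations solve the LMO only approximately. \citet{shulgin} measure the error by the distance to an exact solution. \citet{qr}, abbreviated QR below, measure it by the value of the linear objective, and waive the accuracy requirement when the momentum is small. This accommodates momenta with arbitrarily small singular values. Their main result, Theorem~3.6, bounds the expected gradient norm in the stochastic non-convex setting. A related oracle is studied for Lipschitz gradients by \citet{kim}.

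The proofs of such results that we know follow the scheme of \citet{cm}. It was adapted to $(L^0,L^1)$-smoothness by \citet{zhang20} and to general norms by \citet{kovalev} and \citet{gluon}. It is also used by \citet{shulgin}, by QR, and more recently by \citet{peng}.

\subsection{Three complications in the existing proof}\label{sec:complications}

Let $M^k$ be the momentum, $\beta$ its decay factor, and $\alpha=1-\beta$. The proof in Appendix~C of QR has the following features.

(1) Smoothness enters through two separate devices. One is a descent lemma, imported from \citet{gluon}. The other is a recursion for $M^k-\nabla f(X^k)$, which is unrolled into initialization, noise and drift terms.

(2) The recursion compares consecutive gradients, and each comparison has its own local smoothness constant. The error at time $k$ therefore involves the gradient norms at all earlier times. These can be absorbed only after summing over $k$ and exchanging the order of summation. With weight decay the exchange must be redone with two competing geometric rates.

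(3) When $L^1\ne0$, the absorption contains an error. The sum of gradient norms has coefficient $1-\delta$ on the left, and a coefficient bounded by $1/2$ on the right. Subtraction leaves $1/2-\delta$, but the stated bound requires $(1-\delta)/2$.

This leads us to ask:

\medskip
{\em Does the theorem follow from an inequality for a single step, and what is the correct step-size condition?}

\subsection{Contributions}

\begin{itemize}
\item[(1)] We prove a one-step inequality (Lemma~\ref{lem:step}) and sum it to obtain Theorem~\ref{th:main}. The whole argument is in Appendices~\ref{app:lemma} and~\ref{app:main} and invokes no result from the optimization literature. It gives part~1 of QR's Theorem~3.6 in full, part~2 as stated for $\delta\le1/3$, and a corrected part~2 for every $\delta<1$.

\item[(2)] We show that part~2 cannot be proved as stated: it fails for every $\delta\in[8/9,1)$ (Proposition~\ref{prop:example}). In that range the constant in our corrected condition cannot be increased by a factor of six.

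\item[(3)] We show that a step with weight decay is another instance of the same lemma. This yields QR's Theorems~5.2 and~5.4 together, under weaker conditions (Theorem~\ref{th:wd}).
\end{itemize}

We do not revisit QR's Theorems~4.3 and~4.5, which concern a momentum-free method with adaptive step sizes.

\section{Resolving the complications}

The smoothness assumption bounds $\nabla_i f(X)-\nabla_i f(Y)$ with a constant that depends on $X$ alone. We always take $X$ to be the current iterate $X^k$. A single constant
\[
\ell=L_i^0+L_i^1\|\nabla_i f(X^k)\|_{(i)\star}
\]
then serves for the entire past.

Apart from noise, $M_i^k$ is an average of past gradients whose mean age is at most $1/\alpha-1$. If each step has length at most $r$, this average lies within $\ell r/\alpha$ of the gradient at \emph{any} point within one step of $X^k$. We use this estimate at two points. The first is $X^k$ itself. The second is the point that the mean value theorem supplies for $f(X^{k+1})-f(X^k)$.

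One estimate thus replaces both devices in (1). No past gradient norm appears, so (2) does not arise. The resulting inequality displays the coefficient of the current gradient norm, and the correct condition in (3) can be read off from it.

\paragraph{Relation to earlier arguments}
Comparing past gradients directly with the current one is not a new idea. \citet{bernstein} use it for Signum with Lipschitz gradients. \citet{crawshaw} use it on a window of recent iterates for an Adam-like method under coordinate-wise $(L^0,L^1)$-smoothness, and treat older gradients by a separate induction. It also appears in analyses of Muon on particular network models \citep{roy,wu}. Our bound on the noise and our final triangle inequalities are those of \citet{cm}. The comparison point for weight decay is that of \citet{kovalev}, also used by QR. What we add is that, under QR's assumptions, this comparison can replace the descent lemma and the error recursion together, with no loss in any constant.

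We apply the smoothness inequality to non-consecutive iterates. QR assume it for all pairs of points, so this is no additional hypothesis here. The recursive argument retains an advantage if smoothness is known only for nearby points, as discussed by \citet{gluon}.

\section{Convergence of Gluon with an inexact LMO}

Write $X=[X_1,\dots,X_p]$. Layer $i$ carries a norm $\|\cdot\|_{(i)}$ with dual $\|\cdot\|_{(i)\star}$, and $\|\cdot\|_{\rm F}$ is the norm of the inner product. We study Algorithm~\ref{alg} under the following hypotheses, which restate Assumptions~3.1--3.5 of QR.

\begin{algorithm}[ht]
\caption{Inexact Gluon}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $X^0\in\cS$, $\beta\in[0,1)$, $\alpha=1-\beta$, and $\eta,t_1,\dots,t_p>0$
\For{$k=0,\dots,K-1$}
\State Draw $\xi^k\sim\cD$ independently of the past
\State $M^k=\beta M^{k-1}+\alpha\nabla f_{\xi^k}(X^k)$, where $M^{-1}:=\nabla f_{\xi^0}(X^0)$
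\State For each $i$, obtain an approximate minimizer $\hat D_i^k$ of $\langle M_i^k,\cdot\rangle$ on the unit ball of $\|\cdot\|_{(i)}$
\State For each $i$, set $X_i^{k+1}=X_i^k+t_i\eta\hat D_i^k$ \label{line:update}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{as:lmo}
There are $\delta_i\in[0,1)$ and $\epsilon_{1,i}\ge0$ such that, for all $i$ and $k$, we have $\|\hat D_i^k\|_{(i)}\le1+\delta_i$ and
\[
\langle M_i^k,\hat D_i^k\rangle\le-(1-\delta_i)\|M_i^k\|_{(i)\star}
\quad\text{whenever}\quad \|M_i^k\|_{(i)\star}>\epsilon_{1,i}.
\]
We put $\phi_i=2$. In the stronger variant, where $\langle M_i^k,\hat D_i^k\rangle\le0$ always holds as well, we put $\phi_i=1-\delta_i$.
\end{assumption}

Both variants imply
\begin{equation}\label{eq:lmo}
\langle M_i^k,\hat D_i^k\rangle+(1-\delta_i)\|M_i^k\|_{(i)\star}\le\phi_i\epsilon_{1,i}.
\end{equation}
Indeed, the left side is always at most $\phi_i\|M_i^k\|_{(i)\star}$, and it is nonpositive when $\|M_i^k\|_{(i)\star}>\epsilon_{1,i}$.

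\begin{assumption}\label{as:smooth}
There are $L_i^0,L_i^1\ge0$ such that, for all $i$ and all $X,Y\in\cS$,
\[
\|\nabla_if(X)-\nabla_if(Y)\|_{(i)\star}\le\bigl(L_i^0+L_i^1\|\nabla_if(X)\|_{(i)\star}\bigr)\|X_i-Y_i\|_{(i)}.
\]
\end{assumption}

\begin{assumption}\label{as:noise}
For all $i$ and $X$, we have $\E_\xi[\nabla f_\xi(X)]=\nabla f(X)$ and $\E_\xi\|\nabla_if_\xi(X)-\nabla_if(X)\|_{\rm F}^2\le\sigma^2$. Moreover, $\|\cdot\|_{(i)\star}\le\rho\|\cdot\|_{\rm F}$ on $\cS_i$.
\end{assumption}

Let $\Delta^0=f(X^0)-\inf f$. We bound the average
\[
G_K:=\frac1K\sum_{k=0}^{K-1}\sum_{i=1}^pt_i\,\E\|\nabla_if(X^k)\|_{(i)\star},
\]
which dominates the minimum over $k$ considered by QR.

\begin{theorem}\label{th:main}
Run Algorithm~\ref{alg} under Assumptions~\ref{as:lmo}--\ref{as:noise}, with $\delta_i=\delta$ and $\phi_i=\phi$ for all $i$. Set
\[
\theta:=\max_i\frac{2(1+\delta)L_i^1t_i\eta}{\alpha},\qquad
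B:=\frac{\Delta^0}{\eta K}+\sum_{i=1}^pt_i\left(\frac{2\rho\sigma}{\alpha K}+2\sqrt\alpha\,\rho\sigma+\frac{2(1+\delta)L_i^0t_i\eta}{\alpha}+\phi\epsilon_{1,i}\right).
\]
Then $(1-\delta-\theta)\,G_K\le B$. In particular:

1. If $L_i^1=0$ for all $i$, then $G_K\le B/(1-\delta)$.

2. We have $G_K\le2B/(1-\delta)$ whenever
\begin{equation}\label{eq:new}
\frac\eta\alpha\le\min_i\frac{1-\delta}{4(1+\delta)L_i^1t_i}\qquad(\text{with }1/0=\infty).
\end{equation}
\end{theorem}

The two bounds in QR's Theorem~3.6 are obtained from these by replacing $B$ with the larger quantity
\[
B':=B+\tfrac12(1+\delta)^2\eta\sum_{i=1}^pL_i^0t_i^2 .
\]
Their part~1 therefore follows in full. Their part~2 is asserted under the condition
\begin{equation}\label{eq:old}
\frac\eta\alpha\le\min_i\frac{1}{6(1+\delta)L_i^1t_i}.
\end{equation}
For $\delta\le1/3$, condition \eqref{eq:old} implies \eqref{eq:new}, so part~2 follows as stated.

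For any $\delta$, the coefficient that QR need to absorb is $\max_i\bigl(\frac{2(1+\delta)}{\alpha}+\frac{(1+\delta)^2}{2}\bigr)L_i^1t_i\eta$, which is at least $\theta$. Their subtraction is justified when this is at most $(1-\delta)/2$, and then \eqref{eq:new} holds. Theorem~\ref{th:main} thus covers every case that their argument establishes.

Substituting QR's parameters shows that the rate in their Corollary~3.7 survives. Only the threshold on $K$ changes.

\begin{corollary}
In Theorem~\ref{th:main}, take $\eta=K^{-3/4}(1+\delta)^{-1/4}$ and $\alpha=\sqrt{(1+\delta)/K}$. Suppose that $K\ge2$ and $K\ge(1+\delta)\max_i\bigl(4L_i^1t_i/(1-\delta)\bigr)^4$. Then \eqref{eq:new} holds, and
\[
G_K\le\frac{2}{1-\delta}\left[\Bigl(\frac{1+\delta}{K}\Bigr)^{1/4}\Bigl(\Delta^0+\sum_{i=1}^pt_i(4\rho\sigma+2L_i^0t_i)\Bigr)+\sum_{i=1}^p\phi t_i\epsilon_{1,i}\right].
\]
The leading factor $2$ can be dropped if all $L_i^1$ vanish.
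\end{corollary}

The change from \eqref{eq:old} to \eqref{eq:new} is not an artifact of our proof.

\begin{proposition}\label{prop:example}
For each $\delta\in[8/9,1)$ there is a run of Algorithm~\ref{alg} with $p=1$, $t_1=1$ and $\sigma=\epsilon_{1,1}=0$ that satisfies Assumptions~\ref{as:lmo}--\ref{as:noise}, including the stronger variant, and has
\[
\frac\eta\alpha=\frac{3(1-\delta)}{2(1+\delta)L_1^1}\le\frac{1}{6(1+\delta)L_1^1}.
\]
In this run $\|\nabla f(X^k)\|_{(1)\star}\ge1$ for every $k$, while $\lim_{K\to\infty}2B'/(1-\delta)\le1/2$.
\end{proposition}

Hence part~2 of QR's Theorem~3.6 is false for these $\delta$, and the constant $1/4$ in \eqref{eq:new} cannot be raised to $3/2$. For $1/3<\delta<8/9$ we do not decide whether \eqref{eq:old} suffices. In that range the two conditions differ by a factor of less than six.

\section{Weight decay and the star-convex case}

Fix $\lambda\in(0,1)$, which QR call $\beta$, and replace line~\ref{line:update} of Algorithm~\ref{alg} by
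\begin{equation}\label{eq:wd}
X_i^{k+1}=(1-\lambda)X_i^k+t_i\eta\hat D_i^k .
\end{equation}

\begin{assumption}\label{as:star}
The function $f$ has a minimizer $X^*$ such that $f(uX^*+(1-u)X)\le uf(X^*)+(1-u)f(X)$ for all $X\in\cS$ and $u\in[0,1]$.
\end{assumption}

\begin{theorem}\label{th:wd}
Use the update \eqref{eq:wd} under Assumptions~\ref{as:lmo}--\ref{as:noise} and~\ref{as:star}. Suppose that, for some $s\in[0,1)$ and all $i$,
\[
\lambda\|X_i^0\|_{(i)}\le(1+\delta_i)t_i\eta,\quad
\lambda\|X_i^*\|_{(i)}\le(1-s)(1-\delta_i)t_i\eta,\quad
\frac{4(1+\delta_i)L_i^1t_i\eta}{\alpha}\le s(1-\delta_i).
\]
Then
\begin{align*}
\E[f(X^K)-f(X^*)]\le{}&(1-\lambda)^K\Delta^0\\
&+\sum_{i=1}^pt_i\eta\left(\frac{2\rho\sigma}{\alpha}+\frac{2\sqrt\alpha\,\rho\sigma}{\lambda}+\frac{4(1+\delta_i)L_i^0t_i\eta}{\alpha\lambda}+\frac{\phi_i\epsilon_{1,i}}{\lambda}\right).
\end{align*}
\end{theorem}

\paragraph{Deterministic case}
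Take $\alpha=1$ and $\sigma=0$. QR's Theorem~5.2 is the resulting statement with $4(1+\delta_i)$ replaced by $2(1+(1+\delta_i)^2)$, in both the hypothesis and the bound. The latter number is at least the former, so their theorem follows.

\paragraph{Stochastic case}
QR's Theorem~5.4 has the same first two conditions. It also requires $\alpha>\lambda$ and
\[
2L_i^1t_i\eta\Bigl(1+(1+\delta_i)^2+\frac5{\alpha-\lambda}\Bigr)\le s(1-\delta_i).
\]
The left side is at least $10L_i^1t_i\eta/\alpha$, so our third condition holds. Their bound is ours with the first three terms in the parentheses multiplied by $1+s(1-\delta_i)/2$, plus a further nonnegative term. Hence this theorem also follows, and no relation between $\alpha$ and $\lambda$ is needed.

\appendix
\part*{Appendix}

\section{A counterexample}

This appendix proves Proposition~\ref{prop:example} and is not used in the convergence proofs. In the example, a permitted oracle moves back and forth across a shallow valley without ever descending along it. The oracle is adversarial, and we make no claim about Newton--Schulz iterations.

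\paragraph{The function}
Let $\cS=\R^2$ with the Euclidean norm, which is also the spectral norm on $1\times2$ matrices. Define
\[
\tau(u)=\max\{0,1-|u-1|\},\qquad \psi(X)=\int_0^{\|X\|}\tau(u)\,du .
\]
The gradient $\nabla\psi$ is continuous and has norm at most $1$. It equals $X$ on the unit disc and vanishes outside the disc of radius $2$. It is also $1$-Lipschitz: away from the circles of radii $1$ and $2$, the Hessian eigenvalues $\tau'(\|X\|)$ and $\tau(\|X\|)/\|X\|$ lie in $[-1,1]$.

Put $c=\frac35(1-\delta)\le\frac1{15}$ and $\mu=(1-\delta)/72$, and let
\[
f_\xi(x,y)=f(x,y)=y+\frac\mu2y^2+c\,\psi(x,y).
\]
Then $f\ge-1/(2\mu)$, and Assumption~\ref{as:noise} holds with $\sigma=0$ and $\rho=1$.

\paragraph{Smoothness}
We verify Assumption~\ref{as:smooth} with $L_1^0=3\mu$ and $L_1^1=\frac54c=\frac34(1-\delta)$. Let $X=(x,y)$.

If $\mu|y|\le\frac1{10}$, then $\|\nabla f(X)\|\ge1-\frac1{10}-\frac1{15}\ge\frac45$. Thus $L_1^0+L_1^1\|\nabla f(X)\|\ge\mu+c$, which is a global Lipschitz constant for $\nabla f$.

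If $\mu|y|>\frac1{10}$, then $X$ is at distance at least $\frac1{10\mu}-2\ge\frac1{20\mu}$ from the disc of radius $2$. Thus $\nabla\psi(X)=0$, and $\|\nabla\psi(Y)\|\le20\mu\|X-Y\|$ for every $Y$. It follows that
\[
\|\nabla f(X)-\nabla f(Y)\|\le(\mu+20c\mu)\|X-Y\|\le L_1^0\|X-Y\|.
\]

\paragraph{The run}
Take $\beta=0$, $t_1=1$ and $\eta=2/(1+\delta)$. This gives the stated value of $\eta/\alpha$. Start at $X^0=(1,0)$ and let $\hat D^k=-(1+\delta)X^k$. Then
\[
X^k=((-1)^k,0),\qquad M^k=\nabla f(X^k)=((-1)^kc,1).
\]
We have $\|\hat D^k\|=1+\delta$. Since $1+\delta\ge\frac{17}9$ and $\|M^k\|\le1+c\le\frac{16}{15}$,
\[
\langle M^k,\hat D^k\rangle=-(1+\delta)c\le-\tfrac{17}{15}(1-\delta)\le-(1-\delta)\|M^k\|.
\]
So both variants of Assumption~\ref{as:lmo} hold with $\epsilon_{1,1}=0$. Every iterate has $\|\nabla f(X^k)\|\ge1$, whereas
\[
\frac{2B'}{1-\delta}=\frac{(1+\delta)\Delta^0/K+(10+2\delta)L_1^0}{1-\delta}\le\frac{2\Delta^0}{(1-\delta)K}+\frac12 .
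\]
This proves the proposition. \qed

\section{A one-step lemma}\label{app:lemma}

Fix $k$. The momentum is $M^k=\sum_{j=0}^kw_j\nabla f_{\xi^j}(X^j)$, where $w_0=\beta^k$ and $w_j=\alpha\beta^{k-j}$ for $1\le j\le k$, with $0^0=1$. For $0\le n\le k$ we have $w_0+\dots+w_{k-n}=\beta^n$. Hence
\begin{equation}\label{eq:weights}
\sum_{j=0}^kw_j=1,\qquad \sum_{j=0}^kw_j(k-j+1)=\sum_{n=0}^k\beta^n\le\frac1\alpha .
\end{equation}
Define the noise $N^k:=M^k-\sum_jw_j\nabla f(X^j)$. The errors $\nabla_if_{\xi^j}(X^j)-\nabla_if(X^j)$ are martingale differences, so they are orthogonal in $L^2$. Assumption~\ref{as:noise}, Jensen's inequality and $w_j\le\alpha$ for $j\ge1$ give
\begin{equation}\label{eq:noise}
\E\|N_i^k\|_{(i)\star}\le\rho\sigma\Bigl(\sum_jw_j^2\Bigr)^{1/2}\le\rho\sigma\sqrt{\beta^{2k}+\alpha}\le\rho\sigma\bigl(\beta^k+\sqrt\alpha\bigr).
\end{equation}

The next statement holds on every sample path. We omit the layer subscript from the norms.

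\begin{lemma}\label{lem:step}
Let Assumption~\ref{as:smooth} hold and fix a layer $i$. Suppose that $\|X_i^{j+1}-X_i^j\|\le r$ for all $j<k$, and that $Y\in\cS$ satisfies $\|Y_i-X_i^k\|\le r$. Let $D\in\cS_i$, $a\in[0,1]$ and $e\ge0$ satisfy
\[
\|D\|\le2-a,\qquad \langle M_i^k,D\rangle\le-a\|M_i^k\|_\star+e .
\]
Then
\[
\langle\nabla_if(Y),D\rangle\le-\Bigl(a-\frac{2L_i^1r}{\alpha}\Bigr)\|\nabla_if(X^k)\|_\star+\frac{2L_i^0r}{\alpha}+2\|N_i^k\|_\star+e .
\]
\end{lemma}

\begin{proof}
Put $g=\nabla_if(X^k)$ and $\ell=L_i^0+L_i^1\|g\|_\star$. Assumption~\ref{as:smooth} with $X=X^k$ gives, for each $j\le k$,
\[
\|\nabla_if(X^j)-\nabla_if(Y)\|_\star\le\|\nabla_if(X^j)-g\|_\star+\|g-\nabla_if(Y)\|_\star\le\ell r(k-j+1).
\]
Averaging with the weights $w_j$ and using \eqref{eq:weights}, we get
\[
\|M_i^k-\nabla_if(Y)\|_\star\le R:=\frac{\ell r}{\alpha}+\|N_i^k\|_\star .
\]
The same bound applies with $X^k$ in place of $Y$, so $\|M_i^k\|_\star\ge\|g\|_\star-R$. Therefore
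\[
\langle\nabla_if(Y),D\rangle\le\langle M_i^k,D\rangle+(2-a)R\le-a\bigl(\|g\|_\star-R\bigr)+e+(2-a)R=-a\|g\|_\star+2R+e ,
\]
which is the claim.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

By the mean value theorem, some $Y$ on the segment from $X^k$ to $X^{k+1}$ satisfies
\[
f(X^{k+1})-f(X^k)=\eta\sum_{i=1}^pt_i\langle\nabla_if(Y),\hat D_i^k\rangle .
\]
By Assumption~\ref{as:lmo} and \eqref{eq:lmo}, Lemma~\ref{lem:step} applies in layer $i$ with $D=\hat D_i^k$, $a=1-\delta$, $e=\phi\epsilon_{1,i}$ and $r=(1+\delta)t_i\eta$. Hence
\begin{align*}
f(X^{k+1})-f(X^k)\le\eta\sum_{i=1}^pt_i\Bigl[&-(1-\delta-\theta)\|\nabla_if(X^k)\|_{(i)\star}\\
&+\frac{2(1+\delta)L_i^0t_i\eta}{\alpha}+2\|N_i^k\|_{(i)\star}+\phi\epsilon_{1,i}\Bigr].
\end{align*}
Take expectations, which are finite because $X^0,\dots,X^K$ lie in a fixed bounded set. Sum over $k<K$ and divide by $\eta K$. The left side becomes at least $-\Delta^0/(\eta K)$. With \eqref{eq:noise} and $\sum_k\beta^k\le1/\alpha$, this gives $(1-\delta-\theta)G_K\le B$.

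In part~1 we have $\theta=0$. In part~2, condition \eqref{eq:new} says that $\theta\le(1-\delta)/2$. \qed

\section{Proof of Theorem~\ref{th:wd}}

Put $h_i=t_i\eta$ and $Z=\lambda X^*+(1-\lambda)X^k$. We view $X^{k+1}$ as an inexact step taken from $Z$.

By \eqref{eq:wd} and induction, $\lambda\|X_i^k\|_{(i)}\le(1+\delta_i)h_i$ for all $k$. Thus every step in layer $i$ has length at most $r_i:=2(1+\delta_i)h_i$. Also
\[
\|Z_i-X_i^k\|_{(i)}\le\lambda\|X_i^*\|_{(i)}+\lambda\|X_i^k\|_{(i)}\le2h_i\le r_i .
\]
So every $Y$ on the segment from $Z$ to $X^{k+1}$ satisfies $\|Y_i-X_i^k\|_{(i)}\le r_i$.

We have $X_i^{k+1}-Z_i=h_iD_i$, where $D_i=\hat D_i^k-\lambda X_i^*/h_i$. The subtracted term has norm at most $(1-s)(1-\delta_i)$. With $a_i=s(1-\delta_i)$, Assumption~\ref{as:lmo} and \eqref{eq:lmo} therefore give
\[
\|D_i\|_{(i)}\le2-a_i,\qquad \langle M_i^k,D_i\rangle\le-a_i\|M_i^k\|_{(i)\star}+\phi_i\epsilon_{1,i}.
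\]
Apply the mean value theorem on the segment from $Z$ to $X^{k+1}$, and then Lemma~\ref{lem:step} in each layer. The third hypothesis of the theorem reads $a_i\ge2L_i^1r_i/\alpha$, so the gradient terms can be dropped. This leaves
\[
f(X^{k+1})\le f(Z)+\sum_{i=1}^ph_i\Bigl(\frac{2L_i^0r_i}{\alpha}+2\|N_i^k\|_{(i)\star}+\phi_i\epsilon_{1,i}\Bigr).
\]
By Assumption~\ref{as:star}, $f(Z)-f(X^*)\le(1-\lambda)(f(X^k)-f(X^*))$. Take expectations, insert \eqref{eq:noise}, and iterate over $k<K$. The theorem follows from
\[
\sum_{k<K}(1-\lambda)^{K-1-k}\le\frac1\lambda,\qquad \sum_{k<K}(1-\lambda)^{K-1-k}\beta^k\le\frac1\alpha .
\]
\qed

\end{document}
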